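\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Counting Power of Weisfeiler-Leman at Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized folklore Weisfeiler-Leman (GFWL) algorithms form a large design space for expressive graph neural networks. Their counting power is usually studied one algorithm at a time. We fix a budget instead, and ask which patterns can be counted by \emph{some} algorithm within it. For algorithms closed under homomorphisms, we answer this completely up to quadratic cost. Homomorphisms from $F$ can be counted with $O(m^2)$ messages per iteration on graphs of size $m$ if and only if two marshals, each occupying an edge, can catch a robber on $F$. One algorithm counts all these patterns, nothing more is gained below $m^{5/2}$, and the criterion is decidable in polynomial time. The marshals sometimes have to give up territory, so the answer differs from the one suggested by hypertree width. At cost $m^6$ the analogous game criterion is false.
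\end{abstract}

\section{Introduction}

The patterns that a graph neural network (GNN) can count give a concrete measure of its expressive power. For the $k$-dimensional folklore Weisfeiler-Leman algorithm ($k$-FWL), the patterns whose homomorphisms can be counted are exactly the graphs of tree-width at most $k$~\cite{dvorak,dell,neuen}. Similar descriptions are known for several cheaper architectures~\cite{zhang}.

Zhou and Zhang~\cite{zz}, extending Feng et al.~\cite{feng}, collect many such architectures into the family of \textbf{GFWL algorithms}. An instance is obtained by choosing which tuples of nodes are stored and which tuples send messages. They concentrate on choices that are closed under homomorphisms, attach a Cops-Robber game to each choice, and suggest using the game to automate the design of GNNs.

A designer, however, typically starts from a budget and has yet to choose an instance. This leads to a question about the design space as a whole: \textbf{which patterns can be counted by some GFWL algorithm of a given cost?} We measure cost in terms of the size $m$ of the input graph, since the purpose of restricting the tuples is to exploit sparsity. Even a linear budget admits infinitely many instances. Their tuples may be of any length and may be selected by uncomputable rules.

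\paragraph{Main contributions.} All statements below concern instances closed under homomorphisms.
\begin{enumerate}
\item For each half-integer $c\geqslant1$ we give \textbf{one algorithm $\cA_c$ of cost $O(m^c)$} that counts everything any instance of cost $o(m^{c+1/2})$ can count (Theorem~\ref{thm:universal}).
\item We \textbf{determine exactly what can be counted at quadratic cost}: the graphs on which two marshals win the unrestricted robber and marshals game (Theorem~\ref{thm:main}). This is our main result. The game is not monotone, so a winning strategy need not yield a tree decomposition. Our proof instead replaces a partial count that the algorithm cannot compute by its average over color classes, and shows that this can always be done somewhere without changing the total.
\item We deduce the exact \textbf{substructure counting power} at quadratic cost (Corollary~\ref{cor:sub}). In particular, cycles can be counted precisely up to length 9. For comparison, 2-FWL counts cycles precisely up to length 7~\cite{arvind}.
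\item We show that the game criterion \textbf{fails for $\cA_6$} (Proposition~\ref{prop:limits}). The main result is therefore not an instance of a principle valid for all budgets.
\end{enumerate}

\paragraph{Limitations.} Cost refers to one iteration, and the algorithms run until their colors are stable. Our lower bounds do not apply to methods that treat nodes differently according to their degree, which can for instance count 4-cycles in time $O(m^{3/2})$~\cite{chiba}. For $c\geqslant5/2$ we identify the best algorithm, but we do not describe the patterns it counts.

\section{Notations and definitions}

\subsection{Basic notations}

Graphs are finite, simple and undirected. A graph $G$ has node set $\V_G$, edge set $\E_G$ and \emph{size} $|\V_G|+|\E_G|$. We write $X+v$ and $X-v$ for adding and removing an element. For a set $A$ of nodes, $N(A)$ is the set of nodes outside $A$ with a neighbor in $A$, and $N[A]=A\cup N(A)$. Components are identified with their node sets.

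$\Hom(F,G)$ is the number of homomorphisms from $F$ to $G$. The functions $\Hom(F,\cdot)$ of non-isomorphic graphs $F$ are linearly independent~\cite[Chapter 5]{lovasz}. Let $C(F,G)$ be the number of subgraphs of $G$ isomorphic to $F$, and let $\mathrm{Spasm}(F)$ be the set of loop-free quotients of $F$, up to isomorphism. Then $C(F,\cdot)$ is a linear combination of the functions $\Hom(F',\cdot)$ with $F'\in\mathrm{Spasm}(F)$, and all coefficients are non-zero~\cite{cdm}.

\subsection{GFWL algorithms}

We recall the definition from~\cite{zz}. An instance fixes $k,t\geqslant1$. In an isomorphism-invariant way, it assigns a set $\cR(G)\subseteq\V_G^k$ to each graph $G$, and a set $\cF(G,\bv)\subseteq\V_G^t$ to each $k$-tuple $\bv$ of $G$. The subsequences of length $k$ of $(\bv,\bu)$ are called \emph{replacements}. They must lie in $\cR(G)$ whenever $\bv\in\cR(G)$ and $\bu\in\cF(G,\bv)$.

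Each $\bv\in\cR(G)$ is first colored by its isomorphism type, that is, by the equalities and adjacencies among its entries. In each iteration, every $\bu\in\cF(G,\bv)$ sends to $\bv$ the list of colors of the replacements, and the new color of $\bv$ is the aggregate of these messages. To aggregate, the $t$ coordinates are cut into fixed consecutive blocks, and multisets are formed over one block at a time, starting with the last. The output $W(G)$ aggregates the stable colors over $\cR(G)$ in the same way. When two graphs are compared, they are refined in parallel.

An instance \emph{determines} a graph parameter $\varphi$ if $W(G)=W(H)$ implies $\varphi(G)=\varphi(H)$. It \emph{counts} $F$ if it determines $\Hom(F,\cdot)$. It is \emph{closed} if every homomorphism $h$ from $G$ to $H$ satisfies $h(\cR(G))\subseteq\cR(H)$ and $h(\cF(G,\bv))\subseteq\cF(H,h(\bv))$ for all $\bv$.

\begin{definition}[Cost]
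The \textbf{cost} of an instance is the maximum, over graphs $G$ of size at most $m$, of
\[
|\cR(G)|+\sum_{\bv\in\cR(G)}|\cF(G,\bv)|.
\]
\end{definition}

\section{Related works}

\paragraph{Comparisons with \cite{zz} and \cite{rcr}.} One direction of the main theorem of~\cite{zz} states that a closed instance counts every graph on which Cops win its game. The argument given there assumes that lifting pebbles never enlarges Robber's component. By Proposition~\ref{prop:limits}, this assumption fails for $\cA_2$ and the statement itself fails for $\cA_6$. We therefore use the definitions of~\cite{zz} but not that theorem.

Aivasiliotis et al.~\cite{rcr} introduce a refinement algorithm on concatenations of $k$ tuples of a relational structure. They prove that it distinguishes two structures exactly when some homomorphism count from a structure of generalized hypertree width at most $k$ does, and they also consider a fractional variant. Our algorithms $\cA_c$ are close relatives of theirs. Their theorem supplies a sufficient family of patterns, whereas we ask for all patterns that are counted. In Roberson's terminology~\cite{roberson}, this is the homomorphism distinguishing closure of the family. Corollary~\ref{cor:closure} computes it for graphs of width two.

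\paragraph{Pebble games on graphs.} Gottlob, Leone and Scarcello~\cite{gls} introduced the robber and marshals game, and Adler~\cite{adler} showed that it is not monotone on hypergraphs. Grohe and Marx~\cite{gm} introduced its fractional version. The exact counting results of~\cite{neuen,zhang} rest on monotone games, following Seymour and Thomas~\cite{st}. From monotonicity proofs we borrow the idea of comparing two separators along disjoint paths.

\paragraph{Other tools.} Our lower bounds use the blow-up construction of~\cite{alon,fk}, the parity graphs of~\cite{cfi} in the form given in~\cite{roberson}, and the use of graph products to isolate one term of a linear combination~\cite{cdm,seppelt}. Averaging over the classes of a stable coloring is a standard way to solve linear systems~\cite{gkms}. Here we apply it to partial homomorphism counts.

\section{Results}

\subsection{One algorithm for each budget}

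Throughout, $c\in\{1,\frac32,2,\frac52,\ldots\}$. The \emph{fractional independence number} $\alpha^*(J)$ of a graph $J$ is the maximum of $\sum_v y_v$ over all $y\in[0,1]^{\V_J}$ with $y_u+y_v\leqslant1$ for every edge $uv$. The maximum is attained with values in $\{0,\frac12,1\}$~\cite{nt}.

\begin{definition}[Light set]
A set $X\subseteq\V_G$ is \textbf{$c$-light} if $\alpha^*(G[X])\leqslant c$. A tuple is $c$-light if its set of entries is. We omit $c$ when it is clear.
\end{definition}

A light set has at most $2c$ nodes, and its subsets are light. Its images under homomorphisms are light too, since a feasible $y$ on the image can be pulled back. For $c<2$, the light sets are the cliques with at most $2c$ nodes. For $c=2$, they are the sets of at most two nodes, the triples containing an edge, and the quadruples with a perfect matching. Equivalently, a non-empty set is 2-light if it is the union of two sets, each a node or an edge.

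\begin{definition}
$\cA_c$ is the GFWL instance with $k=2c$, $t=1$, a single block in each aggregation, and
\[
\cR(G)=\{\bv:\bv\text{ is $c$-light}\},\qquad
\cF(G,\bv)=\{u:(\bv,u)\text{ is $c$-light}\}.
\]
\end{definition}

This instance is closed. Its cost is $O(m^c)$, because a graph of size $m$ contains $O(m^{\alpha^*(J)})$ copies of any fixed graph $J$~\cite{alon,fk}.

\begin{theorem}\label{thm:universal}
Let $\varphi=\sum_{i=1}^r a_i\Hom(F_i,\cdot)$, with pairwise non-isomorphic $F_i$ and non-zero $a_i$. The following are equivalent:\\
\textbf{(a).} Some closed GFWL algorithm of cost $o(m^{c+1/2})$ determines $\varphi$;\\
\textbf{(b).} $\cA_c$ counts every $F_i$.
\end{theorem}

\subsection{Pebble games}

The following is the Cops-Robber game of $\cA_c$, stated in terms of the set occupied by the pebbles.

\begin{definition}[$c$-game]
A position of the \textbf{$c$-game} on $F$ is a pair $(X,C)$, where $X$ is $c$-light and $C$ is a component of $F-X$. Initially $X=\varnothing$ and Robber chooses $C$. In each move, Cops choose a $c$-light set $X'$ that is \emph{comparable} with $X$, meaning $X'\subseteq X$ or $X'\supseteq X$. Robber must answer with a component of $F-X'$ that meets $C$. Cops win if he has no answer, and Robber wins every infinite play.
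\end{definition}

For $c=2$ this is the game with two marshals. Cops win whenever $F$ has a \emph{light decomposition}, that is, a tree decomposition with light bags: they walk along the tree towards Robber, passing through the intersections of adjacent bags. Having a 2-light decomposition means having generalized hypertree width at most two.

\subsection{Counting power at quadratic cost}

\begin{theorem}\label{thm:main}
Let $c\leqslant2$ and let $F$ be a graph. The following are equivalent:\\
\textbf{(a).} $\cA_c$ counts $F$;\\
\textbf{(b).} Cops win the $c$-game on $F$.\\
For $c=1$ these graphs are the forests, and for $c=\frac32$ they are the chordal graphs without $K_4$.
\end{theorem}

The game has polynomially many positions, so backward induction decides (b) in polynomial time. Together with Theorem~\ref{thm:universal}, this settles the design problem up to quadratic cost, for substructures as well as for homomorphisms.

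\begin{corollary}\label{cor:sub}
For every graph $F$, the following are equivalent:\\
\textbf{(a).} Some closed GFWL algorithm of cost $o(m^{5/2})$ determines $C(F,\cdot)$;\\
\textbf{(b).} $\cA_2$ determines $C(F,\cdot)$;\\
\textbf{(c).} Cops win the 2-game on every graph in $\mathrm{Spasm}(F)$.\\
For a cycle, these hold if and only if its length is at most 9.
\end{corollary}

\begin{corollary}\label{cor:closure}
The homomorphism counts from the graphs of generalized hypertree width at most two determine $\Hom(F,\cdot)$ if and only if Cops win the 2-game on $F$.
\end{corollary}

In Theorem~\ref{thm:main}, the game cannot be replaced by decompositions, and the bound on $c$ cannot simply be dropped.

\begin{proposition}\label{prop:limits}
\textbf{(i)} There is a graph with 18 nodes on which Cops win the 2-game, but which has no 2-light decomposition.
\textbf{(ii)} There is a graph on which Cops win the 6-game, but which $\cA_6$ does not count.
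\end{proposition}

Appendix~\ref{app:examples} proves Proposition~\ref{prop:limits} and the statement about cycles. Theorem~\ref{thm:universal} is proved in Appendix~\ref{app:universal}. Theorem~\ref{thm:main} and Corollary~\ref{cor:closure} are proved in Appendix~\ref{app:main}.

\section{Future directions}

The first budget at which the game ceases to describe the counting power lies between $5/2$ and $6$. It would be interesting to locate it, and to find a criterion for larger budgets. The parity families of Appendix~\ref{app:universal} give an obstruction at every budget, but we do not know whether they are the only one.

A second question concerns depth. A pattern with a light decomposition is counted after a number of iterations that depends only on the pattern. Our averaging argument uses the stable coloring and gives no such bound. We do not know whether a fixed number of iterations of $\cA_2$ counts the graph of Proposition~\ref{prop:limits}(i).

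\appendix

\section{Examples}\label{app:examples}

To \emph{tie} two nodes $r$ times means to give them $r$ new common neighbors, each of degree two.

\begin{proof}[Proof of Proposition~\ref{prop:limits}(i)]
Take the path $a,p,u,u',p',a'$ and tie each of the pairs $au$, $ap'$, $a'u'$, $a'p$ three times. If Robber is ever confined to a new node, Cops keep its two neighbors and then add the node itself.

Cops start on $\{p,u,u',p'\}$. By symmetry, Robber chooses the component of $a$. Cops lift $u$, which enlarges his component, and add $a$. This leaves him in the component of $u$. They lift $p'$, which does not enlarge it, and add $u$. All sets used are 2-light, so Cops win.

Suppose there is a 2-light decomposition. Each tied pair shares a bag, since otherwise some bag would contain its three independent common neighbors. On the six path nodes, sharing a bag thus defines a chordal graph that contains the path and the tied pairs. Its cliques lie in bags and are light. It is therefore not complete, and so has two non-adjacent simplicial nodes. The closed neighborhoods of $a$ and $p$ contain $\{a,u,p'\}$ and $\{a,u,a'\}$ respectively, and neither set is light. Hence $a,p$ are not simplicial, and by symmetry neither are $a',p'$. But the remaining nodes $u,u'$ are adjacent.
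\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(ii)]
Take independent sets, called \emph{classes},
\[
a,\ p,\ u,\ y,\ y',\ u',\ p',\ a'\qquad\text{of sizes}\qquad 2,\ 2,\ 3,\ 4,\ 4,\ 3,\ 2,\ 2,
\]
and join consecutive classes completely. Tie 13 times every two nodes of the same class, and every two nodes from the two classes of one of the pairs $au$, $ap'$, $a'u'$, $a'p$. This is $F$. Let $\Gamma$ be the graph on the eight classes formed by the path and these four pairs. A 6-light set $X$ has at most 12 nodes. Hence nodes outside $X$ whose classes are equal or adjacent in $\Gamma$ are connected in $F-X$.

A union of classes induces a bipartite graph, so it is light exactly when its independent sets have at most 6 nodes. The following unions are light:
\begin{gather*}
L_1=\{a,p,u,y\},\quad L_2=\{a,p,y,y'\},\quad L_3=\{a,p,y',u'\},\quad L_4=\{a,p,u',p'\},\\
M=\{a,p,p',a'\},\qquad M^*=\{p,u,u',p'\}.
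\end{gather*}
So are the mirror images $L_i'$, obtained by exchanging primed and unprimed classes. Cops start on $M^*$. By symmetry, Robber is in the component of $a$ or of $y$. Cops then occupy $L_4,L_3,L_2,L_1$ in turn, passing through the intersections of consecutive sets. They deal with new nodes as in (i), and win.

Every light union of classes lies in one of the ten listed sets. Indeed, if it contains $y$ or $y'$, then it misses $\{a,p\}$ or $\{p',a'\}$, and it meets $\{u,y,y',u'\}$ within two consecutive classes. Suppose it contains neither. If it contains $a$ and $u$, it lies in $L_1$, and symmetrically for $a'$ and $u'$. Otherwise it lies in $L_4$, $L_4'$, $M$ or $M^*$.

Give each $L_i$ the \emph{token} $a'$, each $L_i'$ the token $a$, the set $M$ the token $y$, and the set $M^*$ the three tokens $a,y,a'$. For any two listed sets, the symmetric difference of their token sets is either empty or consists of the ends of a path in $\Gamma$ that avoids their intersection:
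\begin{center}
\begin{tabular}{ll}
$L_i,L_j'$ with $(i,j)\ne(4,4)$ & $a,p,a'$ or $a,p',a'$\\
$L_4,L_4'$; and $M,M^*$ & $a,u,y,y',u',a'$\\
$L_i,M$; and $L_i',M^*$ with $i>1$ & $a',u',y',y$\\
$L_i',M$; and $L_i,M^*$ with $i>1$ & $a,u,y$\\
$L_1,M^*$ & $a,p',u',y',y$\\
$L_1',M^*$ & $a',p,u,y$
\end{tabular}
\end{center}
For each light $X$, choose a listed set that contains all classes lying entirely in $X$. Let $U_X$ consist of one node outside $X$ from each of its tokens. By the table, $U_X\sd U_{X'}$ has an even number of nodes in every component of $F-(X\cap X')$. The pairs $(X,U_X)$ thus form a parity family, and Lemma~\ref{lem:parity} shows that $\cA_6$ does not count $F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
The equivalences follow from Theorems~\ref{thm:universal} and~\ref{thm:main}. Consider the cycle of length $\ell$. If $\ell\geqslant10$, subdivide one edge of $K_5$ to obtain an Eulerian graph with $\ell$ edges. This is a quotient of the cycle and has a $K_5$ minor. Cops occupy at most four nodes, so Robber wins by staying in the component that contains the unoccupied branch sets.

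Let $\ell\leqslant9$, and let $J$ be a 2-connected block of a quotient. Then $J$ has at most 8 edges, or it has 9 edges and all degrees even. We find a node, or two adjacent nodes, whose deletion leaves a forest. Adding them to every bag of a decomposition of the forest into nodes and edges gives a light decomposition of $J$. These decompositions can be joined at cut nodes.

If at most two nodes have degree at least 3, delete a node of maximum degree. Otherwise the degrees of three such nodes sum to more than $|\E_J|$, so two of them, $u$ and $v$, are adjacent. Deleting them leaves at most two edges, unless $|\E_J|=8$ and both have degree 3. We may therefore assume that this is the case and that the three remaining edges form a triangle. Any further node is adjacent to exactly $u$ and $v$. At least two edges join $\{u,v\}$ to the triangle, so there is at most one further node. If there is none, some node $w$ of the triangle is adjacent to both $u$ and $v$, and deleting $u,w$ leaves two edges. If there is one, deleting $u$ and its neighbor on the triangle leaves a path.
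\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\begin{lemma}\label{lem:cost}
In a closed instance of cost $o(m^{c+1/2})$, every $\bv\in\cR(G)$ is $c$-light, and so is $(\bv,\bu)$ for every $\bu\in\cF(G,\bv)$.
\end{lemma}

\begin{proof}
Otherwise the set $X$ of entries has a feasible half-integral $y$ of total weight at least $c+\frac12$. Replace each $v\in X$ by $\lambda^{2y_v}$ non-adjacent twins. The resulting graph has size $O(\lambda^2)$. Each choice of one twin per node is a homomorphism from $G$, and different choices give different images of the tuple. By closedness, the cost on this graph is at least $\lambda^{2c+1}$, a contradiction as $\lambda\to\infty$.
\end{proof}

\begin{definition}
A \textbf{$c$-system} from $G$ to $H$ is a non-empty set $\cJ$ of partial isomorphisms with $c$-light domains that is closed under restriction and has the following property. For each $p\in\cJ$ there is a bijection
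\[
\beta:\{u:\operatorname{dom}p+u\text{ is light}\}\to\{u':\operatorname{im}p+u'\text{ is light}\}
\]
such that $p\cup\{u\mapsto\beta(u)\}\in\cJ$ for all $u$.
\end{definition}

\begin{lemma}\label{lem:system}
Suppose $\cA_c$ gives $W(G)=W(H)$. Call a partial isomorphism with light domain \emph{color-preserving} if it preserves the stable color of every $k$-tuple over its domain. For any $G',G''\in\{G,H\}$, the color-preserving maps from $G'$ to $G''$ form a $c$-system.
\end{lemma}

\begin{proof}
Let $\bv,\bv'$ have equal stable colors. There is a bijection $u\mapsto u'$ between their light extensions under which corresponding replacements have equal colors. Colors refine isomorphism types and $k\geqslant2$, so $(\bv,u)$ and $(\bv',u')$ have the same type. In particular $v_i\mapsto v_i'$. Equality of colors is thus preserved by appending a copy of an entry and then deleting an entry. These operations produce every $k$-tuple over the entries of $\bv$: first adjust the multiplicities, then move the entries to the end in the desired order. Hence $\bv\mapsto\bv'$ is color-preserving.

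Now let $p$ be color-preserving. If $0<|\operatorname{dom}p|<k$, list its domain as a $k$-tuple and use the bijection above. Some entry is repeated, so one replacement lists $\operatorname{dom}p+u$, and the extension of $p$ is color-preserving. If $|\operatorname{dom}p|=k$, no new node can be added. If $p$ is empty, match the constant tuples according to their colors. Closure under restriction is immediate.
\end{proof}

For $j\geqslant1$, let $G^j$ be obtained from $G$ by adding $j$ \emph{extra} nodes, each with a loop and adjacent to all other nodes. For a graph $K$, the product $G^j\times K$ has an edge between $(u,z)$ and $(u',z')$ when $uu'$ and $zz'$ are both edges. It has no loops, and
\begin{equation}\label{eq:product}
\Hom(F,G^j\times K)=\Hom(F,K)\sum_{U\subseteq\V_F}j^{|\V_F|-|U|}\,\Hom(F[U],G).
\end{equation}

\begin{lemma}\label{lem:blind}
If there is a $c$-system $\cJ$ from $G$ to $H$, then no closed instance of cost $o(m^{c+1/2})$ distinguishes $G^j\times K$ from $H^j\times K$.
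\end{lemma}

\begin{proof}
The \emph{support} of a tuple in either product is the set of its first coordinates that are not extra. A light tuple has light support, since the support is a homomorphic image of a subset of its entries. Call two tuples \emph{matched} if the second is obtained from the first by applying some $p\in\cJ$ to the support, keeping extra nodes and second coordinates fixed. Matched tuples have the same type, and their corresponding subsequences are matched.

Extend $p$ by fixing the extra nodes and sending all remaining nodes to one extra node. This is a homomorphism $G^j\to H^j$, and the same construction applies to $p^{-1}$. So matched tuples are mapped to each other by homomorphisms between the products. By closedness, one is a prefix of a member of $\cR$ exactly when the other is. The same holds for prefixes of tuples $(\bv,\bu)$ with $\bv\in\cR$ and $\bu\in\cF(\cdot,\bv)$. All such prefixes have light support by Lemma~\ref{lem:cost}.

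Given two matched tuples, repeated use of the bijections $\beta$ matches up their extensions with light support by any fixed number of entries. By the previous paragraph, this restricts to a bijection between the extensions used in any one aggregation. Induction over the iterations, and over the blocks from last to first, shows that matched tuples receive equal colors and equal partial aggregates. The empty tuples are matched, so the outputs agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Clearly (b) implies (a). Assume (a), and suppose $\cA_c$ does not distinguish $G$ and $H$. By Lemmas~\ref{lem:system} and~\ref{lem:blind},
\[
\sum_i a_i\big(\Hom(F_i,G^j)-\Hom(F_i,H^j)\big)\Hom(F_i,K)=0
\]
for all $j$ and $K$. By linear independence, each difference vanishes for all $j\geqslant1$. It is a polynomial in $j$ with constant term $\Hom(F_i,G)-\Hom(F_i,H)$, which is therefore zero.
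\end{proof}

The same construction gives the obstruction used in the other two appendices.

\begin{definition}
A \textbf{parity family} on a connected graph $F$ is a non-empty set of pairs $(X,U)$, with $X$ light and $U\subseteq\V_F\setminus X$ of odd size, that has the following property. For each member $(X,U)$ and each light $X'$ comparable with $X$, there is a member $(X',U')$ such that $U\sd U'$ has an even number of nodes in every component of $F-(X\cap X')$.
\end{definition}

\begin{lemma}\label{lem:parity}
If a component $F_0$ of $F$ has a parity family, then $\cA_c$ does not count $F$.
\end{lemma}

\begin{proof}
Let $E(v)$ be the set of edges of $F_0$ at $v$. Consider the graph on the pairs $(v,S)$ with $S\subseteq E(v)$, in which $(v,S)$ and $(w,S')$ are adjacent if $vw$ is an edge outside $S\sd S'$. Fix a node $r$ of $F_0$. Let $G_0$ be induced by the pairs with $|S|$ even, and $G_1$ by the pairs for which $|S|$ is odd exactly when $v=r$. Both project homomorphically to $F_0$.

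For any graph $J$, the homomorphisms $J\to G_i$ over a given homomorphism $J\to F_0$ are the solutions of a linear system over $\mathbb F_2$. The system for $G_0$ is the homogeneous version of that for $G_1$. Hence $\Hom(J,G_0)\geqslant\Hom(J,G_1)$. For $J=F_0$ the inequality is strict: the identity has no lift to $G_1$, because in any lift the sizes $|S|$ have an even sum. By~\eqref{eq:product}, $\Hom(F,G_0^1\times F)>\Hom(F,G_1^1\times F)$. By Lemma~\ref{lem:blind}, it now suffices to give a $c$-system from $G_0$ to $G_1$.

For an edge set $Y$, let $\partial Y$ be its set of odd-degree nodes. In a connected graph, every even set of nodes has this form. The map $\phi_Y(v,S)=(v,S\sd(Y\cap E(v)))$ preserves adjacency and non-adjacency. If $\partial Y=U\sd\{r\}$, it maps the fiber of $G_0$ over each $v\notin U$ onto the fiber of $G_1$. Let $\cJ$ consist of the restrictions of such maps to light sets with projection $X$, where $(X,U)$ belongs to the family.

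Given a light $X'$ comparable with $X$, take $U'$ as in the definition. Write $U\sd U'=\partial Y'$ with $Y'$ inside $F_0-(X\cap X')$. Then $\phi_{Y\sd Y'}$ is a map for $(X',U')$ that agrees with $\phi_Y$ over $X\cap X'$. Taking $X'\subseteq X$ shows that $\cJ$ contains the empty map and is closed under restriction. Taking $X'=X+v$ defines $\beta$ on the fiber over $v$. If $X+v$ is not light, that fiber contains no light extension in either graph.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{(a) $\Rightarrow$ (b).} Suppose Robber wins by starting in a component $F_0$. Take all pairs $(X,\{r\})$ in $F_0$ such that he wins from $X$ and the component of $r$. They form a parity family, so Lemma~\ref{lem:parity} applies.

\medskip\noindent
\textbf{(b) $\Rightarrow$ (a).} Fix graphs $G,H$ that $\cA_c$ does not distinguish. We shrink the pattern step by step, preserving both its counts and the win of Cops. Subsections~\ref{sub:remove} and~\ref{sub:safe} give conditions for each of these. Subsections~\ref{sub:linked} and~\ref{sub:finish} show that they can always be met together.

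\subsection{Removable sets}\label{sub:remove}

For a light $X\subseteq\V_F$, let $\Omega_X$ be the disjoint union of the sets of homomorphisms $F[X]\to G$ and $F[X]\to H$. Call $h,h'\in\Omega_X$ equivalent if $h'=p\circ h$ for a color-preserving $p$. A real function on $\Omega_X$ is \emph{visible} if it is constant on equivalence classes. For $Y\subseteq X$, a function on $\Omega_Y$ can be \emph{lifted} to $\Omega_X$ by composing with restriction. A function on $\Omega_X$ can be \emph{summed} to $\Omega_Y$ by adding over all extensions. These two linear maps are adjoint for the standard inner products. Lemma~\ref{lem:system}, applied one node at a time, gives:
\begin{itemize}
\item[(V1)] The visible functions on $\Omega_X$ form an algebra containing the constants.
\item[(V2)] Lifting and summing preserve visibility.
\item[(V3)] Visible functions on the two-point set $\Omega_\varnothing$ are constant.
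\end{itemize}
We use nothing else about $G$ and $H$.

A \emph{weighted pattern} $P$ is an induced subgraph $F_P$ of $F$ together with finitely many \emph{factors}. A factor is a light set $e\subseteq\V_{F_P}$ with a visible function $w_e$ on $\Omega_e$. Put
\[
Z(P,G)=\sum_{h:F_P\to G}\ \prod_e w_e(h|_e),
\]
where $h$ ranges over homomorphisms, and likewise for $H$. Let $P^+$ be the graph obtained from $F_P$ by making every factor a clique. \textbf{From now on, paths, components, degrees and neighborhoods refer to $P^+$. Lightness and the notation $u\sim v$ refer to the edges of $F$.} The game on $P$ is played with these conventions. We prove that $Z(P,G)=Z(P,H)$ whenever Cops win on $P$. The theorem is the case without factors.

Let $A$ be a non-empty set of nodes with $N(A)$ light. For $s\in\Omega_{N(A)}$, let $f_A(s)$ be the sum, over all homomorphisms of $F[N[A]]$ extending $s$, of the product of the factors that meet $A$. Let $P/A$ be obtained by deleting $A$ and the factors that meet it, and adding $N(A)$ as a factor. We call $A$ \emph{removable} if the new factor can be given a visible function so that both values of $Z$ are unchanged. This is certainly so if $f_A$ is visible.

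\begin{definition}
A \textbf{region} is a non-empty connected set of nodes. Recursively, a region $B$ is \textbf{good} if there is $x\in B$ such that $N(B)+x$ is light and all components of $B-x$ are good. We fix such an $x$ for each good region and call it the \textbf{pivot}. The components of $B-x$ are the \textbf{children} of $B$. The \textbf{descendants} of $B$ are its children, their children, and so on.
\end{definition}

Each child has the pivot as a neighbor. If $B$ is good, then $f_B$ is visible by induction: on $\Omega_{N(B)+x}$, multiply the functions of the children and the factors inside $N(B)+x$ that contain $x$, and then sum over $x$.

\begin{definition}
For $A\subseteq A'$, write $A\to A'$ if $N(A)\cup N(A')$ is light and every component of $A'\setminus N[A]$ is good. Write $\rightsquigarrow$ for the reflexive and transitive closure of $\to$.
\end{definition}

\begin{lemma}[Averaging]\label{lem:average}
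If $A$ is a region and $A\rightsquigarrow B$ for a good region $B$, then $A$ is removable.
\end{lemma}

\begin{proof}
Consider one step $A_1\to A_2$, and let $X=N(A_1)\cup N(A_2)$. Each component $C$ of $A_2\setminus N[A_1]$ has $N(C)\subseteq X$. Let $\psi$ be the product of their functions $f_C$ and of the factors inside $X$ that meet $A_2$. This is a visible function on $\Omega_X$. Lifting from $N(A_1)$ to $X$, multiplying by $\psi$ and summing to $N(A_2)$ is a linear map that carries out the summation over $A_2\setminus A_1$. Both this map and its adjoint preserve visibility.

Let $L$ be the composition of these maps along the chain, so that $f_B=Lf_A$. If the new factor of $P/A$ is given any function $g$, then summing over $B\setminus A$ yields $Lg$ in place of $f_B$. It therefore suffices to find a visible $g$ with $Lg=f_B$.

Let $\Pi$ denote orthogonal projection onto the visible functions. Since $L$ and its adjoint preserve visibility, $L\Pi=\Pi L$. Hence $g=\Pi f_A$ satisfies $Lg=\Pi f_B=f_B$.
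\end{proof}

\paragraph{The case $c<2$.} Here light sets are cliques. If $F$ has an induced cycle of length at least 4 or a clique with $2c+1$ nodes, then that subgraph stays non-empty and connected after deleting any light set, so Robber wins. Otherwise $F$ is chordal and all its cliques are light. It then has a light decomposition, so Cops win. Moreover, a simplicial node is a good region, and removing it creates no new adjacency. Repeating this empties the pattern, and (V3) gives $\Hom(F,G)=\Hom(F,H)$.

\medskip
From now on $c=2$. In particular, a good region has at most three neighbors.

\subsection{Safe sets}\label{sub:safe}

A non-empty set $A$ with $N(A)$ light is \emph{safe} if a win of Cops on $P$ implies a win of Cops on $P/A$. A connected subset of $A$ is \emph{full} if every node of $N(A)$ has a neighbor in it.

\begin{lemma}\label{lem:safe}
Let $T=N(A)$ be light. Then $A$ is safe in each of the following cases:\\
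\textbf{(i)} $T$ is a clique of $P^+$;\\
\textbf{(ii)} $T=K+\tau$, where $K$ is a node or an edge of $F$ and $\tau\notin K$; the set $A$ has a full component; and so does $A-v$ for every $v\in A$ with $v\sim\tau$.
\end{lemma}

\begin{proof}
For a light set $X$, put $\pi(X)=X\setminus A$ in case (i). In case (ii), put $\pi(X)=X\setminus A$ if $A\setminus X$ has a full component, and $\pi(X)=(X\setminus A)\cup K$ otherwise. The map $\pi$ preserves inclusion, and $\pi(\varnothing)=\varnothing$.

We check that $\pi(X)$ is light when $K$ is added. Then $X$ meets $A$. Write $X=e_1\cup e_2$, where each $e_i$ is a node or an edge of $F$ and $e_1$ meets $A$. If $e_2$ also meets $A$, then $\pi(X)\subseteq T$. If $\tau\notin e_1$, then $\pi(X)\subseteq K\cup e_2$. In the remaining case $X\cap A=\{v\}$ with $v\sim\tau$, so $K$ was not added.

Any two nodes of $T\setminus\pi(X)$ are connected in $P^+-X$. Hence every component of $(P/A)^+-\pi(X)$ lies in a component of $P^+-X$. If Robber wins on $P/A$, he therefore wins on $P$: he answers $X$ with the component that contains his answer to $\pi(X)$.
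\end{proof}

Suppose now that $P$ is a counterexample with as few nodes as possible: Cops win on $P$, but $Z(P,G)\ne Z(P,H)$. By (V3), $P$ has at least one node. By minimality,
\begin{equation}\label{eq:irreducible}
\text{no set is both removable and safe.}
\end{equation}

\subsection{Linked regions are good}\label{sub:linked}

For regions $A\subseteq B$, we say that $A$ is \emph{linked in} $B$ if $P^+-A$ contains $|N(A)|$ disjoint paths from $N(A)$ to $N(B)$. Paths may consist of one node. The relation is transitive, since paths can be cut at their first node in $N(B)$ and then continued. Moreover,
\begin{equation}\label{eq:nonfull}
\text{for $v\in A$, every component $C$ of $A-v$ that is not full is linked in $A$.}
\end{equation}
Indeed, join $v$ through the connected set $A\setminus C$ to a node of $N(A)\setminus N(C)$, and use one-node paths for the other neighbors of $C$.

\begin{lemma}\label{lem:key}
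If a region $A$ is linked in a good region $B$ and $N(A)$ is light, then $A$ is good.
\end{lemma}

\begin{proof}
Choose a counterexample with $|B|$ minimum and, subject to this, $|A|$ minimum. We show that $A$ is safe and removable, contrary to~\eqref{eq:irreducible}.

Put $T=N(A)$ and $S=N(B)$, so that $|T|\leqslant|S|\leqslant3$. Let $x$ be the pivot of $B$, and let $O$ be the set of nodes outside $N[A]$. No edge joins $A$ to $O$. Fix the linking paths. One starts at each node of $T$, and all their other nodes lie in $O$.

\medskip\noindent\emph{Step 1: consequences of minimality.}
Let $D$ be a descendant of $B$. A linking path that starts in $N[D]$ meets $N(D)$, because it ends outside $D$. If $A$ were contained in a child of $B$, it would thus be linked in that child, contrary to the choice of $B$. Hence $x\in A$.

Let $v\in A$ be such that $T+v$ is light. The components of $A-v$ have light neighborhoods. Those that are not full are good, by~\eqref{eq:nonfull}, transitivity and the choice of $A$. Since $A$ is not good,
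\begin{equation}\label{eq:full}
A-v\text{ has a full component that is not good.}
\end{equation}
On the other hand, if $v\in N(D)$, then every component of $A-v$ inside $D$ is linked in $D$, using the one-node path $v$. It is then good by the choice of $B$.

Every component of $A-x$ lies in a child of $B$, so it follows that $T+x$ is not light. It also follows that
\begin{equation}\label{eq:end}
\text{if a descendant $D$ meets $T$ and $N(D)\cap A=\{v\}$, then $T+v$ is not light.}
\end{equation}
Indeed, in this situation a full component of $A-v$ meets $N[D]$ and avoids $N(D)$, so it lies in $D$.

\medskip\noindent\emph{Step 2: $A$ is safe.}
Since $T+x$ is not light, $|T|\geqslant2$.

If $|T|=3$, then $S+x$ has a perfect matching in $F$. Let $z$ be the partner of $x$, so that $z\in T\cap S$ and $S-z$ is an edge of $F$. The set $T-z$ is not an edge of $F$, since $T+x$ is not light. As $T$ is light, we can write $T=\{z,\sigma,\tau\}$ with $z\sim\sigma$. Put $K=\{z,\sigma\}$.

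If $|T|=2$, write $T=\{\sigma,\tau\}$ and put $K=\{\sigma\}$. Now $T+x$ is independent in $F$, so no edge of $F$ joins $x$ to $S$. As $S+x$ is light and $|S|\geqslant2$, the set $S$ is an edge of $F$.

In both cases,
\[
T=K+\tau,\qquad K\subseteq S+\sigma,\qquad S+\sigma\text{ is light}.
\]
Also, $v\sim\tau$ implies that $T+v$ is light. By~\eqref{eq:full} and Lemma~\ref{lem:safe}(ii), $A$ is safe. It remains to prove $A\rightsquigarrow B$. We first move $\tau$ out to $S$, and then $\sigma$.

\medskip\noindent\emph{Step 3: if $\tau\notin S$, some descendant $D$ satisfies $D\cap T=\{\tau\}$ and $N(D)\subseteq A\cup S$.}
Every descendant containing $\tau$ has a neighbor in $A$, because $\tau$ is joined to $x$ through $A$. Let $D$ be a minimal descendant with $\tau\in D$ and $N(D)\subseteq A\cup S$. One exists, since the child of $B$ containing $\tau$ qualifies.

Suppose $\sigma\in D$. The paths from $\sigma$ and $\tau$ give two neighbors of $D$ in $S$. If $|T|=3$, then $z$ lies on neither path and is a neighbor of $D$ as well. Together with the neighbor in $A$ this makes four, which is impossible. So $|T|=2$, $S\subseteq O$, and $N(D)=S+v$ with $v\in A$. Let $y$ be the pivot of $D$. In a perfect matching of $N(D)+y$, the partner of $v$ must be $y$. If $y\in T$, then $T+v$ is light, contrary to~\eqref{eq:end}. So $y\in A$, and the child of $D$ containing $\tau$ contradicts the minimality of $D$. Hence $\sigma\notin D$, and $D\cap T=\{\tau\}$.

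\medskip\noindent\emph{Step 4: if a descendant $D$ satisfies $D\cap T=\{\tau\}$, then $|N(D)\cap O|=1$ and $A\rightsquigarrow A\cup D$.}
We use induction on $|D|$. The set $N(D)$ contains a node $v\in A$, and also a node $o\in O$ on the path from $\tau$. Since $\tau$ separates $D\cap A$ from $D\cap O$ within $D$, both $D\setminus A$ and $D\setminus O$ are connected. Note that
\[
N(A\cup D)=K\cup(N(D)\cap O).
\]
Let $y$ be the pivot of $D$. If $y\ne\tau$, let $D'$ be the child of $D$ containing $\tau$. If $y\in A$, then $A\cup D=A\cup D'$ and we are done by induction. So assume $y=\tau$ or $y\in O$.

We claim that $o\sim y$ and $N(D)\cap O=\{o\}$. Observe that $v\sim y$ forces $y=\tau$, in which case $T+v$ is light. By~\eqref{eq:end}, $v\sim y$ is therefore impossible when $N(D)\cap A=\{v\}$.
\begin{itemize}
\item If $N(D)=\{v,o\}$, the light triple $N(D)+y$ contains an edge of $F$, and this can only be $oy$.
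\item If $N(D)=\{v,w,o\}$, a perfect matching of $N(D)+y$ is either $\{vy,wo\}$ or $\{vw,oy\}$. The first gives $w\notin A$ and has just been excluded. The second gives $w\notin O$ and $o\sim y$.
\end{itemize}
This proves the claim, and shows that $K\cup\{y,o\}$ is light.

Put $A^-=A$ if $y=\tau$, and $A^-=A\cup D'$ if $y\in O$. In the latter case $y\in N(D')$, so induction gives $N(D')\cap O=\{y\}$. In both cases $A\rightsquigarrow A^-$ and $N(A^-)=K+y$. The set $(A\cup D)\setminus N[A^-]$ equals $D\cap O$ in the first case, and $D\setminus(D'+y)$ in the second. Its components are children of $D$, hence good. Thus $A^-\to A\cup D$.

\medskip\noindent\emph{Step 5: $A$ is removable.}
Let $A'=A$ if $\tau\in S$. Otherwise let $A'=A\cup D$, with $D$ from Step 3. Then $A\rightsquigarrow A'$, and $N(A')\cup S\subseteq S+\sigma$ is light.

Let $C$ be a component of $B\setminus N[A']$. Its neighborhood lies in $S+\sigma$ and is light. Since $x\notin C$, it lies in a child $B'$ of $B$. Its neighbors in $S$ belong to $N(B')$. The only other possible neighbor is $\sigma$, which is joined through $A$ to $x\in N(B')$. So $C$ is linked in $B'$, and is good by the choice of $B$. Therefore $A'\to B$, and Lemma~\ref{lem:average} applies.
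\end{proof}

\subsection{Completing the proof}\label{sub:finish}

\begin{lemma}\label{lem:paths}
Every good region $B$ has $|N(B)|\geqslant2$. If $|N(B)|=2$, all nodes of $B$ have degree two.
\end{lemma}

\begin{proof}
Good regions are removable, so by~\eqref{eq:irreducible} they are not safe. Hence $N(B)$ is not a clique, which gives the first statement. Also, two distinct good regions cannot have the same two-element neighborhood $T$. They would be components of $P^+-T$, and their union would be removable by (V1) and safe by Lemma~\ref{lem:safe}(ii).

Let $N(B)=\{\sigma,\tau\}$, and use induction on $|B|$. Since $B$ is not safe, there is $v\in B$ with $v\sim\tau$ such that $B-v$ has no full component. Each component of $B-v$ has at most two neighbors, one of which is $v$, and is good by~\eqref{eq:nonfull} and Lemma~\ref{lem:key}. Its neighborhood is not a clique, so it is $\{v,\sigma\}$, with $v$ and $\sigma$ non-adjacent. There is thus at most one component.

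If there is none, then $B=\{v\}$ and $v$ has degree two. Otherwise, by induction, the component is a path of degree-two nodes. Exactly two edges leave it, one to $v$ and one to $\sigma$. Again $v$ has degree two.
\end{proof}

Call a region \emph{covered} if it is contained in a good region.

\begin{lemma}\label{lem:covered}
If $A$ is covered, $N(A)$ is light and $|N(A)|\leqslant3$, then $A$ is good.
\end{lemma}

\begin{proof}
Let $B\supseteq A$ be good. By Lemma~\ref{lem:key}, it suffices to show that $A$ is linked in $B$. If it is not, Menger's theorem gives a set $\Sigma$ with $|\Sigma|<|N(A)|$ that meets all paths from $N(A)$ to $N(B)$ in $P^+-A$, together with $|\Sigma|$ disjoint such paths.

Let $B'$ be the component of $P^+-\Sigma$ containing $A$. It avoids $N(B)$, so $B'\subseteq B$. The final segments of the paths, starting at their nodes in $\Sigma$, link $B'$ in $B$. Since $|N(B')|\leqslant|\Sigma|\leqslant2$, Lemma~\ref{lem:key} shows that $B'$ is good. By Lemma~\ref{lem:paths}, $|\Sigma|=2$ and all nodes of $A$ have degree two. Then $|N(A)|\leqslant2=|\Sigma|$, a contradiction.
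\end{proof}

By splitting their moves, we may let Cops add or lift one node at a time. We show that $C$ is covered in every position $(X,C)$ from which they win. The proof is by induction on the least number of such moves that they need. If their first move lifts a node, or adds a node outside $C$, then Robber's next component contains $C$ and we are done.

Suppose they add $x\in C$. By induction, all components of $C-x$ are covered. Their neighborhoods lie in the light set $X+x$. If each has at most three neighbors, they are all good by Lemma~\ref{lem:covered}, and so is $C$.

Otherwise some component $C_1$ has four neighbors, so $N(C_1)=X+x$. If Robber chooses $C_1$, Cops must next lift a node $s$. The resulting component $R\supseteq C_1+s$ is covered by induction. It has at most three neighbors, so it is good. If $s=x$, then $R=C$ and we are done. If $s\ne x$, let $R^*\supseteq C$ be the component of $P^+-(X-s)$ containing $x$. Each component of $R^*-x$ is either $R$, or a component of $C-x$ that is not adjacent to $s$. Those of the second kind are covered and have at most three neighbors. So all of them are good. Since $N(R^*)+x\subseteq X+x$, the region $R^*$ is good and $C$ is covered.

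Apply this to an initial position. A component of $P^+$ is covered, and is therefore itself a good region with empty neighborhood. This contradicts Lemma~\ref{lem:paths}. No counterexample $P$ exists, and Theorem~\ref{thm:main} is proved. \qed

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
Cops win on every graph with a light decomposition, so $\cA_2$ counts all such graphs. If their counts determine $\Hom(F,\cdot)$, then $\cA_2$ counts $F$, and Cops win on $F$.

Conversely, let Cops win on $F$, and let $G,H$ agree on all these counts. Redefine the visible functions on $\Omega_X$ as the linear combinations of the functions
\[
h\longmapsto\text{the number of homomorphisms from $J$ that extend $h$},
\]
where $J$ contains $F[X]$ and has a light decomposition with $X$ inside a bag. Taking $J=F[X]$ gives the constants, and gluing two graphs along $X$ gives products, so (V1) holds. Lifting attaches a new bag, and summing keeps $J$ unchanged, so (V2) holds. Property (V3) is the assumption on $G$ and $H$. The proof above uses only (V1)--(V3), and hence $\Hom(F,G)=\Hom(F,H)$.
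\end{proof}

\end{document}
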